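# Recycling All of the Randomness: Perfect Sampling Within Two Bits of the Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect sampler spends both time and coin tosses. Knuth and Yao showed that the least expected number of tosses needed for one sample lies between the entropy $H$ and $H+2$, but their method needs the probability of every outcome. The randomness recycler of Fill and Huber needs no such information and runs in linear time, but much of the randomness it consumes never reaches the output. Here we show that essentially all of it can be recovered. After a deterministic polynomial-time set-up, our algorithm produces each exact sample in $O(n)$ expected time from at most $H+2+1/n$ expected tosses. The constant 2 is best possible. The method applies to permissive spin systems of bounded degree with coupling independence, including weighted independent sets up to the uniqueness threshold and proper colorings with at least $11\Delta/6$ colors. Run backwards, it gives a prefix code of expected length at most $H+1+1/n$, with encoding and decoding in $O(n\log n)$ time.

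## 1 Introduction

The randomness recycler (RR) of Fill and Huber [9] builds an exact sample from a distribution $\pi$ one vertex at a time. When a step is rejected, it gives up the few vertices about which it has learned something and keeps the rest. Its name invites a question: how much of its randomness can such an algorithm really recycle?

The benchmark is the entropy $H$ of $\pi$. Knuth and Yao [13] proved that every exact sampler uses at least $H$ fair coin tosses on average, and that some sampler uses fewer than $H+2$. RR misses this benchmark by design. Its history of acceptances and rejections is independent of its output, which is why it can be interrupted without bias. For the same reason, it pays for the entropy of the history on top of $H$, and that entropy is typically of the order of the number $n$ of vertices.

Much is now known about each resource separately. Perfect sampling in linear expected time was extended to systems with sufficiently fast spatial mixing in [8, 1]. Very recently it was extended to the tree uniqueness regime [20] and to systems with coupling independence [19]. We know of no bound better than $O(n)$ on the number of tosses these samplers waste.

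On the other side, the interval algorithm of Han and Hoshi [11] and the online method of Draper and Saad [7] are nearly optimal in tosses, but they require explicit probabilities. Deterministic approximate counting [18, 4] can supply these, with exactness restored by rejection [12]. Every sample then costs a polynomial in $n$ whose degree depends on the model. Linear time with $(1+o(1))H$ tosses has been achieved for structures that can be counted exactly, such as words and context-free trees [2, 3].

We obtain the optimal order of time and the Knuth–Yao bound on tosses together, for distributions whose normalizing constants are #P-hard to compute. The price is a deterministic polynomial-time set-up, performed once for the graph. Section 2.1 shows that without it we would have a linear-time approximate counting algorithm.

The idea of reclaiming the randomness in a variable that is no longer needed is not ours. It is the "bits back" principle of source coding [10], and Murray and Elliott [15] and Neal [16] used it to drive a Markov chain with a single uniform variable. To apply it exactly, one must know the conditional distribution of whatever is being forgotten. Our main observation is that RR supplies this distribution. The unknown normalizing constants cancel from the relative probabilities of its histories, and the histories that matter are few enough to tabulate.

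Section 2 explains this for independent sets. Section 3 gives the general procedure and its analysis, and Section 4 constructs the recycler that it needs. Applications follow in Section 5.

Throughout, $\log$ is the binary logarithm. Time is counted on a random access machine with words of $O(\log n)$ bits, and a toss is one operation.

## 2 Weighted Independent Sets

Let $G$ have $n$ vertices and maximum degree at most $\Delta\ge3$. Let $\pi$ give each independent set $x$ a probability proportional to $\lambda^{|x|}$. Put $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. For $\lambda>\lambda_c$ there is no polynomial-time sampler unless $NP=RP$ [17].

**Theorem 1.** *Fix $\Delta$ and a rational $0<\lambda<\lambda_c$. After a deterministic polynomial-time set-up, an exact sample from $\pi$ can be drawn in $O(n)$ expected time with at most $H+2+1/n$ expected tosses.*

This is a case of Theorem 2 below. Here we describe the mechanism, using the original algorithm of [9], which is efficient for small $\lambda$.

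Write $Z(S)$ for the total weight of the independent subsets of $S$. Suppose that RR holds a sample on $S$ and tries to add a vertex $v$, whose neighbors in $S$ are $u_1,\dots,u_d$. It either advances to $S\cup\{v\}$ or falls back to a set $S_j$, obtained by deleting $u_1,\dots,u_j$ and the neighbors of $u_j$. These outcomes correspond to the terms of the identity

$$Z(S)=\frac1{1+\lambda}\,Z(S\cup\{v\})+\frac{\lambda^2}{1+\lambda}\sum_jZ(S_j).$$

The probability of each outcome is its term divided by $Z(S)$.

Now let RR restore the deleted vertices before trying any new one, and call the passage from $S$ to $S\cup\{v\}$ a *stage*. The probabilities telescope. A stage history with $a$ acceptances and $r$ rejections has probability

$$\frac{\lambda^{2r}}{(1+\lambda)^{a+r}}\cdot\frac{Z(S\cup\{v\})}{Z(S)} .$$

The second factor is hard to compute, but it is the same for every history. Moreover, a stage rarely lasts more than $O(\log n)$ steps. We can therefore list the polynomially many short histories in advance, together with their exact relative probabilities. The list does not depend on the current independent set, because the history is independent of it. At the end of a stage, one table lookup converts the history back into random digits.

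Three things remain to be arranged. Finite-precision arithmetic must leave the output exactly correct. Digits must be recovered early enough to be used again, since a toss cannot be taken back. Finally, we need a recycler that works for all $\lambda<\lambda_c$.

### 2.1 Limits to improvement

Knuth and Yao [13] showed that the optimal expected number of tosses is

$$\sum_x\sum_j j\,2^{-j}\,\epsilon_j(\pi(x)),$$

where $\epsilon_j$ denotes the $j$th binary digit. Take $\lambda=1$ and $\Delta=3$, and let $G$ be a perfect matching. Then $\pi$ is uniform on $3^{n/2}$ sets. Since $\log3$ is irrational, the significant digits of $3^{-n/2}$ begin with arbitrarily long runs of ones for suitable $n$. Along such a sequence the optimum is $H+2-o(1)$, so the constant 2 cannot be lowered.

To see the role of the set-up, consider any exact sampler for a distribution $\pi=w/Z$. A run that makes $T$ tosses and outputs $X$ has probability $2^{-T}\le\pi(X)$. Hence $\hat Z=2^Tw(X)$ always satisfies $\hat Z\ge Z$, while $E\log(\hat Z/Z)=ET-H$. If $ET\le H+3$, Markov's inequality gives $Z\le\hat Z\le64Z$ with probability at least $1/2$. Theorem 1 without a set-up would thus give certified constant-factor approximate counting in linear time. We know of no such algorithm.

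## 3 The General Procedure

Fix $q\ge2$ colors, positive activities $\lambda_c$, a symmetric nonnegative matrix $A$, and a degree bound $\Delta\ge2$. The parameters are rational, so after scaling we take them to be integers. For a graph $G=(V,E)$ with $n$ vertices and maximum degree at most $\Delta$, let

$$w(x)=\prod_{v\in V}\lambda_{x(v)}\prod_{\{u,v\}\in E}A(x(u),x(v)),\qquad \pi(x)=w(x)/Z.$$

We assume that the system is *permissive*: for any colors $c_1,\dots,c_\Delta$ there is a color $c$ with $A(c,c_j)>0$ for all $j$.

A *pinning* $\tau$ is an arbitrary coloring of some vertices, and the other vertices are *free*. We write $|\tau|$ for the number of pinned vertices, $u^c$ for the pinning of $u$ to $c$, and $\tau\zeta$ for the union of two disjoint pinnings.

If $x$ agrees with $\tau$, let $w_\tau(x)$ be the product of those factors of $w(x)$ that involve a free vertex. Otherwise let $w_\tau(x)=0$. Put $Z_\tau=\sum_xw_\tau(x)$ and $\pi_\tau=w_\tau/Z_\tau$. Greedy coloring shows that $Z_\tau\ge1$.

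Suppose $\zeta$ colors a set $W$ of free vertices. Let $\kappa_\tau(\zeta)$ be the product of the factors that involve a vertex of $W$ and no vertex left free by $\tau\zeta$. It depends only on $W$ and its neighbors. On colorings that agree with $\zeta$ we have $w_\tau=\kappa_\tau(\zeta)w_{\tau\zeta}$, and so

$$\pi_\tau(\zeta)=\kappa_\tau(\zeta)\,Z_{\tau\zeta}/Z_\tau. \tag{1}$$

When this is positive, $\pi_\tau$ conditioned on $\zeta$ is $\pi_{\tau\zeta}$.

The system has *$C$-coupling independence* [5, 4] if, whenever $\tau$ and $\tau'$ pin the same set and differ at one vertex, $\pi_\tau$ and $\pi_{\tau'}$ can be coupled with at most $C$ expected disagreements. We take $C$ to be a positive integer. Implied constants depend only on $q$, $\lambda$, $A$, $\Delta$ and $C$.

**Theorem 2.** *Suppose that the system is permissive and has $C$-coupling independence. After a deterministic polynomial-time set-up, an exact sample from $\pi$ can be drawn in $O(n)$ expected time with at most $H+2+1/n$ expected tosses.*

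The rest of this section is the proof. We assume that $n$ exceeds a suitable constant, since otherwise the Knuth–Yao sampler suffices. Put $\delta=n^{-3}$.

### 3.1 Recyclers and their histories

Let $v$ be pinned by $\tau$, and let $\sigma$ be $\tau$ with $v$ released. Let $B$ be the ball of radius $R$ about $v$. Let $\eta$ range over pinnings of sets of $\sigma$-free vertices within distance $R-1$ of $v$, including the empty pinning.

A *recycler of radius $R$* consists, for each $\tau$ and $v$, of numbers $c_\eta\ge0$ such that

$$\sum_\eta c_\eta Z_{\sigma\eta\xi}=Z_{\tau\xi}
\qquad\text{and}\qquad
\sum_\eta|\eta|\,c_\eta Z_{\sigma\eta\xi}\le\tfrac12Z_{\tau\xi} \tag{2}$$

for every coloring $\xi$ of the free vertices outside $B$. The first condition generalizes the identity of Section 2. The second says that rejections do little damage.

Theorem 3 below provides a recycler of constant radius. The constraints (2) are linear, with integer coefficients determined by the pinned ball of radius $R+1$. There are finitely many such balls up to isomorphism, so we may take all the $c_\eta$ from a fixed finite set of rationals.

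A *step* reads $\xi$ from the current coloring. It chooses $\eta$ and a new coloring $x$ with probability $c_\eta w_{\sigma\eta\xi}(x)/Z_{\tau\xi}$, and replaces $\tau$ by $\sigma\eta$.

Suppose that before the step, a given history and a coloring $x$ have joint probability $Q\,w_\tau(x)$, where $Q$ does not depend on $x$. The factor $\kappa_{\sigma\eta}(\xi)=\kappa_\tau(\xi)$ is the same for all $\eta$. After the step, the joint probability of that history, $\eta$ and $x$ is therefore

$$Q\,\kappa_\tau(\xi)Z_{\tau\xi}\cdot\frac{c_\eta w_{\sigma\eta\xi}(x)}{Z_{\tau\xi}}=Q\,c_\eta\,w_{\sigma\eta}(x). \tag{3}$$

Now take pinnings $\tau_0,\tau_1,\dots,\tau_{n'}$, each obtained from the one before by releasing one vertex, and start with a coloring drawn from $\pi_{\tau_0}$. *Stage $i$* begins at $\tau_{i-1}$. It keeps the pinned vertices that are not pinned by $\tau_i$ on a stack, and applies steps to the top vertex until the stack is empty. If a stage is unfinished after $L$ steps, the whole process is abandoned.

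The *history* $h$ of a stage is the sequence of $\eta$'s chosen so far in that stage. It determines the current pinning $\tau(h)$, and it is *complete* if $\tau(h)=\tau_i$. Let $c(h)$ be the product of its coefficients. Let $\mathcal T_i$ be the tree of stage-$i$ histories of length at most $L$ with $c(h)>0$. Define

$$D_i=\sum_{h\in\mathcal T_i\text{ complete}}c(h),\qquad Q_i=D_1\cdots D_i/Z_{\tau_0}.$$

**Lemma 1.** *There is a choice of $L=O(\log n)$ for which the following hold.*

*(a) Each stage takes $O(1)$ expected steps.*

*(b) The probability that stage $i$ reaches history $h$ with coloring $x$ is $Q_{i-1}c(h)w_{\tau(h)}(x)$.*

*(c) For every $i$, $1-\delta\le Q_iZ_{\tau_i}\le1$.*

*(d) The trees $\mathcal T_i$ can be built in polynomial time. The numbers $c(h)$, and all their sums within one tree, are rationals of $O(\log n)$ bits.*

**Proof.** The stack starts with one vertex, and each step changes its height by $|\eta|-1$. Here $|\eta|$ is bounded and, by (2), has conditional mean at most $1/2$. By Azuma's inequality, a stage survives $t$ steps with probability $e^{-\Omega(t)}$. This gives (a), and lets us choose $L$ so that the process is abandoned with probability at most $\delta$.

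Part (b) follows from (3) by induction, summing over complete histories at the end of each stage. Summing over $x$ as well shows that $Q_iZ_{\tau_i}$ is the probability of completing $i$ stages, which gives (c). For (d), the trees have bounded degree and depth at most $L$, and the coefficients have a fixed common denominator. ∎

Any pinning $\tau$ can be reached by releasing vertices from a pinning $\tau_0$ of all of $V$, for which $Z_{\tau_0}=1$. Thus (c) approximates $Z_\tau$ with relative error $O(\delta)$ in deterministic polynomial time. By (1), the same is true of marginal probabilities under $\pi_\tau$. Deterministic counting under coupling independence was first obtained in [4].

### 3.2 Holding some vertices back

Recovered digits are useful only if something remains to be sampled. We therefore reserve some vertices for the end.

Choose greedily $m$ vertices at pairwise distance at least 4, and call their closed neighborhoods *blocks*. The value $m=\Theta(\sqrt{n\log n})$ is fixed below. Let $I_j$ be the union of the first $j$ blocks, and call the vertices outside $I_m$ *visible*.

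No two blocks are adjacent, so they are independent given the visible colors. By permissiveness, the center of a block can then take any color. Hence there is a constant $\alpha>0$ such that each coloring of a block has conditional probability at most $2^{-\alpha}$.

For a coloring $x$ of $V\setminus I_j$, let $w^{(j)}_\tau(x)$ be the sum of $w_\tau$ over its extensions to $V$. This is a product of $O(n)$ bounded integers, one for each of the $j$ blocks and one for each factor that does not touch them.

Let $\pi'_\tau$ be the marginal of $\pi_\tau$ on the visible vertices, and write $\pi'$ when $\tau$ is empty. Put $\psi=\log(1/\pi')$, and let $H'=E_{\pi'}\psi$ be the entropy of $\pi'$.

**Lemma 2.** *In deterministic polynomial time we can find a sequence $\tau_0,\dots,\tau_{n'}$ as above, where $\tau_0$ is a coloring of the visible vertices with $\pi'(\tau_0)>0$ and $\tau_{n'}$ is empty, such that*

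$$\pi'_{\tau_i}(\psi>H'+1+\Gamma)\le n^{-4}\ \text{ for all } i,\qquad \pi'(\psi<H'-\Gamma)\le n^{-4}.$$

*Here $\Gamma=K\sqrt{n\log n}$, for a constant $K$ that does not depend on $m$.*

**Proof.** On the support of $\pi'$, the function $\psi$ is $\log Z$ plus $O(n)$ bounded terms. Each term involves $O(1)$ vertices, and each vertex occurs in $O(1)$ terms. For a visible pinning $\tau$ of positive probability, let $\bar\psi(\tau)$ be the mean of $\psi$ under $\pi'_\tau$. By the remark after Lemma 1, we can compute $\bar\psi(\tau)-\log Z$ to within $1/(2n)$.

Construct the sequence backwards from the empty pinning. Given $\tau_i$, choose a free visible vertex $v$. Then $\bar\psi(\tau_i)$ is an average of $\bar\psi(\tau_iv^c)$ over the colors $c$ of positive probability. We can therefore find such a $c$ with $\bar\psi(\tau_iv^c)\le\bar\psi(\tau_i)+1/n$, and we set $\tau_{i-1}=\tau_iv^c$. This gives $\bar\psi(\tau_i)\le H'+1$ for all $i$.

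On its support, $\psi$ is $O(1)$-Lipschitz in Hamming distance. Reveal the free visible vertices one at a time. By coupling independence, the Doob martingale of $\psi$ has increments bounded by a constant. Azuma's inequality gives both bounds. ∎

We use these pinnings from now on, and take $m=\lceil3\Gamma/\alpha\rceil$.

### 3.3 The network

We will not simulate the process of Section 3.1 directly. Instead we use its probabilities to define a directed acyclic network, which the sampler explores locally. Let $m_0=O(\log n)$ be a number fixed in Section 3.4. Each node $y$ has a *mass* $M(y)$, and there are two kinds of node.

* A *stage node* $(i,h,x)$ has $h\in\mathcal T_i$ and a visible coloring $x$. Its mass is $Q_{i-1}c(h)w^{(m)}_{\tau(h)}(x)$.
* A *block node* $(j,x)$ has $m_0\le j\le m$ and a coloring $x$ of $V\setminus I_j$. Its mass is $Q_{n'}w^{(j)}(x)$. It is *terminal* if $j=m_0$.

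Each edge $e$ has a *flow* $F(e)$, and there are three kinds of edge.

* A *step edge* goes from $(i,h,x)$ to $(i,h\eta,\tilde x)$. Its flow is the probability that the process makes this transition, with the colors in the blocks ignored.
* A *forgetting edge* goes from $(i,h,x)$, with $h$ complete, to $(i+1,\emptyset,x)$, or to $(m,x)$ if $i=n'$. Its flow is the mass of its tail.
* A *revealing edge* goes from $(j,x)$ to $(j-1,\tilde x)$, where $\tilde x$ extends $x$. Its flow is the mass of its head.

Nodes of zero mass and edges of zero flow are omitted. The source $(1,\emptyset,\tau_0)$ has mass 1. By Lemma 1(b), the inflow of every other node equals its mass, and the outflow of every node is at most its mass. By Lemma 1(a),

$$\sum_eF(e)=O(n). \tag{4}$$

Give $(i,h,x)$ the *level* $(i-1)(L+1)+\operatorname{length}(h)$, and give $(j,x)$ the level $n'(L+1)+m-j$. Levels increase along edges and are at most $n^2$.

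**Lemma 3.** *Out-degrees are bounded, and there is a rational $\beta\in(0,1]$, with $1/\beta=n^{O(1)}$, such that every edge $e=(y,y')$ satisfies*

$$F(e)\ge\beta\max\{M(y),M(y')\}.$$

*Step edges also satisfy $F(e)=\Omega(M(y))$. For any $\varepsilon\ge n^{-O(1)}$, after a polynomial-time set-up, a walk in the network can do each of the following in constant time:*

*(a) list the edges leaving its current node, and move along one;*

*(b) for such an edge, compute exactly the fractions of the head's mass carried by that edge and by the in-edges preceding it in a fixed order;*

*(c) compute, for the current node or a successor $y$, a number $\hat M(y)$ that has $O(\log n)$ significant bits, depends only on $y$, and satisfies $|\hat M(y)-M(y)|\le\varepsilon M(y)$.*

**Proof.** A step at $v$ reads and changes only colors within distance $R+1$ of $v$. Factors and blocks that do not touch this ball contribute equally to $F(e)$, $M(y)$ and $M(y')$. The ratios of these three numbers are therefore determined by a bounded neighborhood of $v$, and they lie in a fixed finite set. The same holds for revealing edges. In both cases the degrees are bounded, and we order the edges lexicographically.

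The forgetting edges into a node correspond to the complete histories $h\in\mathcal T_i$. They carry the fractions $c(h)/D_i$ of its mass, whatever the coloring. We store these fractions and their partial sums at the leaves of $\mathcal T_i$. By Lemma 1(d), they have $O(\log n)$ bits. This proves the bounds on $F(e)$, and also (a) and (b).

For (c), the mass is a product of two numbers. The first is $Q_{i-1}c(h)$ or $Q_{n'}$, and we store an approximation to it. The second is a product of $O(n)$ bounded integers. The walk maintains its prime factorization, which consists of $O(1)$ exponents of size $O(n)$ and changes by a locally computable amount at each move. We tabulate approximations to the relevant prime powers and multiply in a fixed order. Unique factorization makes the result independent of the path taken to $y$. ∎

### 3.4 Routing a single number

The sampler moves one uniform number $U\in[0,1)$ through the network by translations. A translation preserves Lebesgue measure exactly, however its offset was rounded. We need only leave enough slack for the rounded intervals to fit.

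Put $\varepsilon=\beta n^{-5}/9$. For a node $y$ of level $t$, let $\theta(y)=1-tn^{-5}$. Let $\gamma(y)$ be the largest power of two not exceeding $\varepsilon\hat M(y)$.

Suppose that $y$ has in-edges $e_1,\dots,e_d$. For $0\le j\le d$, let $a_j$ be

$$\theta(y)\,\hat M(y)\,\frac{F(e_1)+\dots+F(e_j)}{M(y)}$$

rounded down to a multiple of $\gamma(y)$. Call $[a_{j-1},a_j)$ the *head interval* of $e_j$, and let $\ell(e_j)$ be its length. The head intervals tile $[0,\ell(y))$, where $\ell(y)=a_d$. At the source, put $\ell=1$.

At each node, lay intervals of the lengths $\ell(e)$ end to end from 0, one for each out-edge. These are the *tail intervals*. To *route* $U$, find the tail interval that contains it, translate that interval onto the corresponding head interval, and move along the edge. If no tail interval contains $U$, the attempt fails.

**Lemma 4.** *For every node $y$ and measurable $S\subseteq[0,\ell(y))$, the probability of arriving at $y$ with $U\in S$ is the Lebesgue measure of $S$. Also $(1-2\delta)M(y)\le\ell(y)\le2M(y)$ and $\ell(e)\le2F(e)$.*

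**Proof.** Each $a_j$ is within $3\varepsilon M(y)$ of $\theta(y)(F(e_1)+\dots+F(e_j))$. So for $e=(y,y')$,

$$|\ell(y)-\theta(y)M(y)|\le3\varepsilon M(y),\qquad
|\ell(e)-\theta(y')F(e)|\le(6\varepsilon/\beta)F(e).$$

Since $1-\delta\le\theta\le1$, the stated inequalities follow. Since $\theta(y')\le\theta(y)-n^{-5}$, the tail intervals at $y$ have total length at most

$$\bigl(\theta(y)-n^{-5}+6\varepsilon/\beta\bigr)M(y)\le(\theta(y)-3\varepsilon)M(y)\le\ell(y).$$

Thus they lie inside $[0,\ell(y))$. The first assertion now follows by induction on the level, because the head intervals at a node tile its whole interval. ∎

The digits of $U$ are tossed in order, as they are needed. At a nonterminal node $y$, all endpoints and offsets are multiples of the least $\gamma(y')$ among the successors $y'$, and we toss digits down to that place. This power of two is at least $\varepsilon\beta M(y)/4$, and all the numbers involved are at most $2M(y)/\beta$.

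A move therefore reads and rewrites a window of $O(\log n)$ digits, and takes constant time apart from new tosses. Digits below the window are unchanged. If $k$ is the number of digits tossed during routing, then

$$k\le b+\max_{y\text{ visited}}\log\frac1{M(y)},\qquad b=\log\frac4{\varepsilon\beta}=O(\log n). \tag{5}$$

This is where the saving occurs: the number of tosses is governed by the least likely node on the path, rather than by the probability of the whole path. By Lemma 1(c) and (d), every mass is at least $2^{-O(n)}$, so $k=O(n)$ always. We now fix $m_0=\lceil b/\alpha\rceil$, noting that $b$ does not depend on $m_0$.

It remains to color the last $m_0$ blocks, which we do in the manner of Knuth and Yao. Let $y=(m_0,x')$ be terminal. For each extension $x$ of $x'$ with $\pi(x)>0$, put

$$p(x)=(1-2\delta)M(y)\,\pi(x\mid x')=(1-2\delta)\,Q_{n'}Z\,\pi(x). \tag{6}$$

Let $\hat p(x)$ be $(1-3\delta)\hat M(y)\pi(x\mid x')$, rounded down to $\lceil\log(1/\delta)\rceil+1$ significant bits. Using Lemma 1(c),

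$$(1-6\delta)\pi(x)\le\hat p(x)\le p(x)\le\pi(x). \tag{7}$$

Write each $\hat p(x)$ as a sum of distinct powers of two, and make an interval of each such length, called a *piece* of $x$. Lay the pieces of all the extensions of $x'$ end to end from 0, longest first. Each piece is then a dyadic interval. After the pieces, lay a *remainder* of length $p(x)-\hat p(x)$ for each $x$. By Lemma 4, everything fits inside $[0,\ell(y))$.

Up to scaling by a power of two, the arrangement of pieces depends only on the significant bits of $\hat M(y)$ and on the $O(\log n)$ colors adjacent to $I_{m_0}$. There are polynomially many arrangements, each of polynomial size. The set-up stores each one as a binary decision tree of depth $O(\log n)$, together with the partial sums of $\hat p(x)$ and of $\pi(x\mid x')$. If $U$ lies in a piece of length $2^{-J}$, the tree identifies that piece without examining any digit beyond the $J$th.

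```
Recycling Sampler (one attempt)

Set y <- source; no digit of U has been tossed
Repeat
    If U lies in the tail interval of an edge e = (y, y')
        Translate U to the head interval of e
        Set y <- y'
    Else fail
Until y is terminal
If U lies in a piece or in the remainder of some x
    Output x
Else fail
```

After a failure we begin a new attempt with a fresh $U$. By Lemma 4, an attempt outputs $x$ with probability exactly $p(x)$. By (6), this is a constant multiple of $\pi(x)$, so the sampler is exact.

### 3.5 Counting tosses and time

Call an attempt *regular* if it ends in a piece, and let $2^{-J}$ be the length of that piece. By (7), an attempt is regular with probability at least $1-6\delta$. A regular attempt makes $\max\{k,J\}$ tosses. The next lemma says that the reserved blocks almost always use up every recovered digit.

**Lemma 5.** *The probability that an attempt is regular and has $k>J$ is $O(\delta)$.*

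**Proof.** Let $y$ be the terminal node and $x$ the output. By (6),

$$J\ge\log\frac1{p(x)}\ge\log\frac1{M(y)}+\alpha m_0\ge\log\frac1{M(y)}+b.$$

Masses decrease along revealing edges, so no block node can make the bound (5) exceed $J$.

Next consider the first node $(i,\emptyset,\tilde x)$ of a stage. By Lemma 1(c), its mass lies between $\frac12\pi'_{\tau_{i-1}}(\tilde x)$ and $\pi'_{\tau_{i-1}}(\tilde x)$. It is visited with probability at most twice its mass. Since $\pi'_{\tau_{i-1}}$ is a conditioning of $\pi'$, we also have $\pi'_{\tau_{i-1}}(\tilde x)\ge2^{-\psi(\tilde x)}$.

Within a stage, each of at most $L$ steps reduces the mass by at most a constant factor, by Lemma 3. Apply Lemma 2 and a union bound over stages. Except with probability $2n^{-3}$, every stage node visited has

$$\log(1/M)\le H'+\Gamma+O(\log n).$$

Finally, $J\ge\log(1/\pi(x))\ge\psi+\alpha m$, where $\psi$ is evaluated at the visible part of $x$. The output is $x$ with probability at most $\pi(x)$. So by Lemma 2, except with probability $n^{-4}$,

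$$J\ge H'-\Gamma+\alpha m\ge H'+2\Gamma.$$

For large $n$, these estimates and (5) give $k\le J$. ∎

**Proof of Theorem 2.** If $p=\sum_{j\in\mathcal J}2^{-j}$ is a sum of distinct powers of two, then [13]

$$\sum_{j\in\mathcal J}j2^{-j}\le p\,\bigl(\log(1/p)+2\bigr).$$

Apply this to each $\hat p(x)$ and use (7). We get $E[J;\text{ regular}]\le H+2+O(\delta)$. By Lemma 5 and the bound $k=O(n)$, regular attempts contribute at most $H+2+O(\delta n)$ to the expected number of tosses in an attempt.

An irregular attempt that reaches a terminal node must locate $U$ among the remainders. Each endpoint is a rational of $O(n\log n)$ bits, computable in $O(n^2)$ time from $Q_{n'}$, the coloring and the stored partial sums. Binary search needs $O(\log n)$ comparisons. Each comparison proceeds digit by digit, by long division, at cost $O(n)$ per digit.

There are at most $2q^n$ such endpoints over all terminal nodes. By Lemma 4, the probability that $U$ agrees with an endpoint at its terminal node to $j$ places is at most $2q^n2^{-j}$. So the digits beyond a suitable place $O(n)$ contribute an exponentially small amount to the expected time and tosses. As irregular attempts have probability at most $6\delta$, they contribute $O(\delta n)$ expected tosses and $O(\delta n^2\log n)$ expected time.

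By Lemma 4 and (4), the expected number of moves in an attempt is $\sum_e\ell(e)=O(n)$. Initialization and tossing also take $O(n)$ expected time. Attempts are independent, and each succeeds with probability at least $1-6\delta$. By Wald's identity and $H=O(n)$, the total expected time is $O(n)$ and the expected number of tosses is at most

$$\frac{H+2+O(\delta n)}{1-6\delta}=H+2+O(n^{-2})\le H+2+\frac1n. \qquad ∎$$

## 4 Finding a Recycler

The recyclers in [9] are designed by hand. The one in [8] needs correlations to decay faster than balls grow. We obtain the recycler used above from linear programming duality. Linear programs that stand in for couplings were introduced for approximate counting by Moitra [14], and were used with coupling independence in [4].

**Theorem 3.** *A permissive system with $C$-coupling independence has a recycler of radius $R=O(1)$.*

Write $S_r(u)$ for the sphere of radius $r$ about $u$, and $N_r=1+\Delta+\dots+\Delta^r$ for a bound on the size of the ball. Let $u$ be free in a pinning $\rho$, and let $c,c'$ be colors. Averaging over radii gives the following fact.

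> $(*)$ For some $1\le r\le2C$, there is a coupling of $\pi_{\rho u^c}$ and $\pi_{\rho u^{c'}}$ with at most $1/2$ expected disagreements on $S_r(u)$.

Part (a) of the next lemma is essentially [4, Theorem 12]. The harmonic sum in part (b) follows an idea of [6].

**Lemma 6.** *Let $u$ be free in $\rho$, let $c,c'$ be colors, and let $j\ge0$.*

*(a) Some coupling of $\pi_{\rho u^c}$ and $\pi_{\rho u^{c'}}$ has at most $C2^{-j}$ expected disagreements at distance more than $2Cj$ from $u$.*

*(b) If $\zeta$ colors a nonempty set $W$ of free vertices, all at distance more than $2Cj+2$ from $u$, then*

$$\left|\log\frac{Z_{\rho\zeta u^c}}{Z_{\rho\zeta}}-\log\frac{Z_{\rho u^c}}{Z_\rho}\right|=O\bigl(2^{-j}(1+\log|W|)\bigr).$$

**Proof.** (a) The case $j=0$ is the hypothesis. For $j\ge1$, couple the colorings $\zeta,\zeta'$ of the free vertices of the sphere in $(*)$. Beyond that sphere, the conditional distributions are those of $\pi_{\rho\zeta}$ and $\pi_{\rho\zeta'}$. Change $\zeta$ into $\zeta'$ one vertex at a time, apply the case $j-1$ to each change, and compose the couplings. The expected number of changes is at most $1/2$.

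(b) Let $\rho'$ extend $\rho$ by part of $\zeta$, and put $\Lambda(\rho')=\log(Z_{\rho'u^c}/Z_{\rho'u^{c'}})$. Let $z\in W$ be still free, and let $a=\zeta(z)$. Let $\chi$ be either $\rho'u^c$ or $\rho'u^{c'}$. Conditioning on the coloring $\xi$ of the free vertices at distance at least 2 from $z$, we get from (1) that

$$\frac{Z_{\chi z^a}}{Z_\chi}=E_{\pi_\chi}\!\left[\frac{Z_{\chi\xi z^a}}{Z_{\chi\xi}}\right].$$

The quantity in brackets is a ratio of bounded positive integers. It is a function of the colors on $S_2(z)$, and it is the same function for both choices of $\chi$. Hence $|\Lambda(\rho'z^a)-\Lambda(\rho')|$ is at most a constant times the probability that the coupling in (a), applied to $\rho'$, disagrees on $S_2(z)$.

These probabilities sum over $z$ to at most $\Delta^2C2^{-j}$. So if $t$ vertices of $W$ are still free, one of them can be pinned to its $\zeta$-color while changing $\Lambda$ by $O(2^{-j}/t)$. Summing over $t$ gives

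$$|\Lambda(\rho\zeta)-\Lambda(\rho)|=O\bigl(2^{-j}(1+\log|W|)\bigr).$$

Finally, $Z_{\rho'}=\sum_{c'}\kappa_\rho(u^{c'})Z_{\rho'u^{c'}}$, with nonnegative coefficients that do not depend on $\rho'$. Dividing by $Z_{\rho'u^c}$ gives the claim. ∎

**Proof of Theorem 3.** We first choose the constants. Let $N=N_{2C}$, and take $\vartheta\in(0,1)$ with $(1-\vartheta)^{-N}\le3/2$. By (1) and Lemma 6(b), there is an $r_0\ge3$ such that

$$\pi_\rho(\zeta)\ge(1-\vartheta)\,\pi_{\rho u^c}(\zeta) \tag{8}$$

for all $\rho$, all free $u$, all $c$, and all colorings $\zeta$ of the free vertices of $S_{r_0}(u)$. Next choose $j$ so large that, with $Y=jN+1+N_{r_0}$,

$$2^{-j}\,Y\,(1-\vartheta)^{-(jN+1)}\le\tfrac14. \tag{9}$$

Put $r=2Cj+r_0$.

Let $\tau=\sigma v^a$. We use only pinnings $\eta$ within distance $r$ of $v$. Choose $R>r$ so large that, for all these $\eta$, the ratio $Z_{\sigma\eta\xi}/Z_{\tau\xi}$ varies by at most a factor 2 as $\xi$ varies. This is possible because the ratio is a product of at most $N_r+1$ single-vertex ratios or their reciprocals. Each of them depends on $\xi$ only through $S_{R+1}(v)$, and by Lemma 6(b) its logarithm varies by $O(R\,2^{-(R-r)/(2C)})$.

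*The linear program.* Fix one coloring $\xi^\circ$, and define

$$f_\eta(\xi)=Z_{\sigma\eta\xi}/Z_{\sigma\eta\xi^\circ},\qquad \mu_\eta=\pi_{\sigma\eta\xi^\circ}.$$

These functions obey two rules.

1. If $\zeta$ ranges over the colorings of a set of free vertices within distance $r$ of $v$, then $f_\eta=\sum_\zeta\mu_\eta(\zeta)f_{\eta\zeta}$. This is (1), since the factor $\kappa$ does not involve $\xi$.
2. Suppose that $u$ is free, that $\sigma\eta$ pins an entire sphere about $u$, and that the corresponding ball lies within distance $r$ of $v$. Then $f_{\eta u^c}=f_\eta$, because the interior of the sphere contributes a factor that does not involve $\xi$.

Consider minimizing $\sum_\eta|\eta|p_\eta$ over $p\ge0$, subject to $\sum_\eta p_\eta f_\eta=f_{v^a}$. This program is feasible, and we claim that its value is at most $1/4$. By duality it suffices to prove the following: if $\phi$ is a linear functional and $g(\eta):=\phi(f_\eta)\le|\eta|$ for all $\eta$, then $g(v^a)\le1/4$.

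We may assume $g(\emptyset)=0$. Indeed, evaluation at $\xi^\circ$ takes the value 1 on every $f_\eta$. So if $g(\emptyset)=-t<0$, then $(g+t)/(1+t)$ also comes from a feasible functional, and the bound for it implies the bound for $g$.

*The range of $g$.* Let $\eta$ and a free vertex $u$ lie within distance $2Cj$ of $v$, with $|\eta|\le jN$. Apply both rules on $S_{r_0}(u)$ to get

$$g(\eta)-(1-\vartheta)g(\eta u^c)=\sum_\zeta\bigl[\mu_\eta(\zeta)-(1-\vartheta)\mu_{\eta u^c}(\zeta)\bigr]g(\eta\zeta).$$

By (8), the brackets are nonnegative, and they sum to $\vartheta$. The right side is therefore at most $\vartheta Y$, which rearranges to

$$Y-g(\eta u^c)\le\frac{Y-g(\eta)}{1-\vartheta}.$$

Start from $g(\emptyset)=0$ and add one vertex at a time. For every pinning $\eta$ of at most $jN+1$ vertices within distance $2Cj$ of $v$, we obtain

$$0\le Y-g(\eta)\le Y(1-\vartheta)^{-(jN+1)}. \tag{10}$$

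*Contraction.* For $0\le t\le j$, let $d_t$ be the largest value of $|g(\eta u^c)-g(\eta u^{c'})|$, where $\eta$ and $u$ lie within distance $2Ct$ of $v$ and $|\eta|\le tN$.

For $t<j$, apply both rules on the sphere given by $(*)$ for $\mu_{\eta u^c}$ and $\mu_{\eta u^{c'}}$. The difference becomes $E[g(\eta\zeta)-g(\eta\zeta')]$, where $\zeta$ and $\zeta'$ have at most $1/2$ expected disagreements. Changing one color at a time shows that $d_t\le d_{t+1}/2$.

By (9) and (10), $d_0\le2^{-j}d_j\le1/4$. Since $g(\emptyset)=0$ is an average of the values $g(v^c)$, we get $g(v^a)\le1/4$. This proves the claim.

To finish, take an optimal $p$ and put $c_\eta=p_\eta Z_{\tau\xi^\circ}/Z_{\sigma\eta\xi^\circ}$. The constraint of the program is then the first part of (2). By the choice of $R$, we have $c_\eta Z_{\sigma\eta\xi}/Z_{\tau\xi}\le2p_\eta$ for every $\xi$, which gives the second part. ∎

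## 5 Applications

The coupling independence results used here are collected, with their sources, in [4, Section 1.1]. All parameters are fixed and rational.

**Independent sets and two-spin systems.** Antiferromagnetic two-spin systems on bounded-degree graphs have coupling independence in the uniqueness regime. This includes weighted independent sets with $\lambda<\lambda_c$. That model is permissive because a vertex may always be left unoccupied, so Theorem 2 gives Theorem 1.

**The Ising and Potts models.** These models are permissive, and they have coupling independence under the Dobrushin–Shlosman condition. Theorem 2 therefore applies at sufficiently high temperature, for either sign of the interaction.

**Proper colorings.** Coupling independence holds for $q\ge11\Delta/6$ when $\Delta\ge3$, and for $q\ge1.809\Delta$ when $\Delta\ge125$. It also holds for $q\ge\Delta+3$ on graphs of sufficiently large girth. In these cases an exactly uniform proper coloring takes linear expected time and at most $\log Z+2+1/n$ expected tosses, where $Z$ is the number of proper colorings.

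**Many samples.** A disjoint union of copies of $G$ has the same coupling independence constant as $G$. Apply Theorem 2 to $\lceil3/\epsilon\rceil$ copies. After a set-up polynomial in $n/\epsilon$, independent exact samples cost at most $H+\epsilon$ expected tosses each. The amortized expected time per sample is $O(n)$, with a constant independent of $\epsilon$, on words of $O(\log(n/\epsilon))$ bits.

**Data compression.** Routing is invertible, so the sampler is also a decoder.

**Theorem 4.** *Under the hypotheses of Theorem 2, and after the same set-up, the support of $\pi$ has a binary prefix code of expected length at most $H+1+1/n$. Encoding and decoding are deterministic and take $O(n\log n)$ time in the worst case.*

**Proof.** For bounded $n$, use a Shannon code. Otherwise, to encode $x$, take the left endpoint of its longest piece. That piece has length $2^{-J}>\hat p(x)/2$.

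Route this point backwards to the source. This is possible in exactly one way, because the head intervals tile the interval of each node. The codeword is the string of $\max\{k,J\}$ digits that the sampler reads when started from the resulting number. The sampler reads digits only on demand and then outputs $x$, so the code is prefix-free.

A path has $O(n\log n)$ edges. Going backwards, a forgetting edge is found by binary search in $O(\log n)$ time, and this happens at most $n$ times. Every other backward move takes constant time, using the history recorded in $\mathcal T_i$. This gives the time bound.

Suppose that some point of the piece has $k\le J$. Then all starting points that share the first $J$ digits of its starting point follow the same route, and they are translated onto the whole piece. So either every point of the piece has $k\le J$ or none does. By (7), the piece has length at least $\pi(x)/3$. Lemma 5 therefore shows that the colorings with $k>J$ have total $\pi$-probability $O(\delta)$.

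Their codewords have length $O(n)$. Every other codeword has length $J\le\log(1/\pi(x))+1+O(\delta)$. Taking expectations completes the proof. ∎

## 6 Conclusion

The independence of history and output, which makes the randomness recycler interruptible, also lets it recover the randomness spent on its history. For permissive bounded-degree systems with coupling independence, the result is a perfect sampler that takes linear expected time and meets the Knuth–Yao bound up to $1/n$.

There are costs. The constants from Section 4 are very large, as is the degree of the set-up polynomial. Unlike the original RR, our sampler stores random digits, and we do not claim that it is interruptible. We have also not treated the random cluster model with noninteger $q$ or the Move Ahead 1 distribution, both considered in [9]. The construction of Section 3 uses steps that change the weight by a locally computable factor from a fixed finite set, and those two models lack this property.
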